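# Defending Tabular Reinforcement Learning Against Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted poisoning attack on a reinforcement learning (RL) agent tries to raise the probability of a bad event of the attacker's choice. Shahbazi Gholiabad and Mahmoody (2025) introduced these attacks and asked for algorithms that withstand them. We give such algorithms for online learning in stochastic tabular environments, when training is attacked and the test episode is not. They run in polynomial time, need polynomially many episodes, and do not know the bad event.

Consider $n$ episodes of horizon $H$, with $S$ states per step and $A$ actions. Our first learner returns an $\varepsilon$-optimal policy and keeps every event of probability $p$ below $(\sqrt p+\gamma)^2$. It tolerates an adaptive adversary that corrupts
$$\tilde\Omega\Big(\varepsilon n\cdot\min\Big\{\frac1{SAH^2},\ \frac{\gamma}{\sqrt{SAH^3}}\Big\}\Big)$$
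steps. Under mild conditions on the parameters, no learner tolerates more than $\tilde O(H+\sqrt{AH})$ times this budget.

For $\gamma\le\varepsilon/(SAH)^2$, our second learner keeps every event below $p+\gamma$ against $\tilde\Omega(\varepsilon\gamma n/H^4)$ corruptions, which depends on $S$ and $A$ only through logarithms. For small $\gamma$, both learners depend on $S$ more mildly than is possible for any method that stabilizes the distribution of the learned policy, such as differential privacy.

## 1 Introduction

An RL agent collects its own training data, so an adversary who interferes with training can change what the agent later does. Most provable defenses protect the agent's *reward* (Lykouris et al., 2021; Chen et al., 2021; Wei et al., 2022). Such a guarantee says nothing about which near-optimal behavior is learned. If two routes earn almost the same reward and only one is dangerous, the adversary may be free to choose between them.

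Shahbazi Gholiabad and Mahmoody (2025) made this concern precise. Their adversary fixes an event over trajectories and replaces some of the agent's actions to make it more likely. They study two settings:

- When the event is evaluated on the tampered trajectory itself and the environment is nearly deterministic, they prove that about $\sqrt T$ replacements in $T$ steps make a noticeable event almost certain.
- When training and testing are separate, they show experimentally that the attack defeats several robust RL methods.

They leave the design of defenses open. We address that problem in the second setting. How much poisoning can a near-optimal learner absorb before the probability of *some* event changes?

### 1.1 Our Contribution

**Protecting all events at once.** We compare the probability of each event with and without the attack. The *additive shift* is the largest change in this probability, and the *root shift* is the largest change in its square root. The second notion is more demanding for rare events. Root shift $\gamma$ keeps an event of probability $\gamma^2$ below $4\gamma^2$.

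**A near-optimal defense.** Theorem 1 gives a learner with root shift $\gamma$ that tolerates a constant fraction of corrupted steps, once $n$ is polynomially large. Ignoring factors of $A$, $H$ and logarithms, this fraction is
$$\varepsilon\cdot\min\{1/S,\ \gamma/\sqrt S\}.$$
Theorem 3 shows that both terms are necessary, even against an adversary that only replaces one fixed action at one fixed state. The first term is already needed to protect the reward. At this level of precision, protecting every event therefore costs nothing extra until $\gamma$ drops below $1/\sqrt S$.

**A defense free of the number of states.** For additive shift $\gamma\le\varepsilon/(SAH)^2$, Theorem 2 tolerates a fraction $\tilde\Omega(\varepsilon\gamma/H^4)$. Theorem 3 limits this fraction to $O(\varepsilon\gamma/H)$.

**Comparison to generic defenses.** One can train independent copies of a learner and deploy one at random. With copies that each need $\tilde O(SAH/\varepsilon^2)$ episodes, this certifies a fraction of about $\varepsilon^2\gamma/(SAH)$ for additive shift and $\varepsilon^2\gamma^2/(SAH)$ for root shift. One can also use a differentially private learner.

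Both approaches make the distribution of the *output policy* stable in total variation. By Theorem 3, any defense of that kind is limited to a fraction $O(\varepsilon\gamma/(SH))$ for small $\gamma$. We avoid this limit by stabilizing only the test trajectory.

**Technique.** RL is stateful: a single corruption can change all the data collected afterwards, so clean and poisoned runs need not resemble each other. We instead assign to each environment a canonical near-optimal policy and show that both runs end close to it.

The policy is the equilibrium of a flow problem in which each state-action pair absorbs a little flow and pays a bonus for it. Our main lemma bounds the distance between the canonical policies of two models *linearly* in the model error along *one* of the two policies. An online learner can control this error without paying a factor of $S$ for corruption.

### 1.2 Further related work

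**Attacks.** The attack of Shahbazi Gholiabad and Mahmoody builds on computational concentration of measure (Etesami et al., 2020). Action poisoning toward a target arm or policy was studied by Liu and Lai (2020, 2021) and Rangi et al. (2022). Aguilar Escamilla et al. (2026) characterize reward poisoning in linear MDPs.

**Defenses.** Targeted robustness for classifiers was studied by Gao et al. (2021) and Hanneke et al. (2022). For offline RL, Wu et al. (2022) certify robustness by aggregating independently trained policies. Ma et al. (2019) study privacy as a defense against poisoning, and Vietri et al. (2020) give private RL algorithms. Replicable RL (Eaton et al., 2023; Karbasi et al., 2023) seeks stability under resampling.

**Ideas we use.** Our equilibrium combines maximum causal entropy (Ziebart, 2010), a logarithmic barrier on occupancies (Lee et al., 2020), and the optimistic absorbing state of R-max (Brafman and Tennenholtz, 2002). The stability proof adapts the monotonicity argument for mean field games (Lasry and Lions, 2007). Epasto et al. (2020) and Kumabe and Yoshida (2023) study the trade-off between approximation and Lipschitz continuity for softmax and for graph algorithms. The first environment in Theorem 3 follows Domingues et al. (2021).

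## 2 Background

**RL formulation.** The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$. There are $A\ge2$ actions, and $N=SAH$ bounds the number of state-action pairs. A *model* $P$ gives each pair $z=(s,a)$ a law $P_z$ over outcomes $(r,s^+)$. Here $r\in\{0,1\}$, and $s^+$ lies in the next layer or is terminal.

The return of an episode is $\frac1H\sum r$. Policies may be randomized and may depend on the history. We write $J_P(\sigma)$ for the expected return of $\sigma$ and $J_P^*$ for the optimum. For a function $W$ on states that vanishes at the terminal state, let
$$P_z[W]=\mathbb E\big[r/H+W(s^+)\big].$$
We write $P_z(s^+)$ for the transition probability and $\bar r_z=\mathbb E[r/H]$.

**Distances.** We use total variation distance $\mathrm{TV}$ and Hellinger distance $\mathrm{hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Distances between policies refer to their trajectory laws in the true environment $P$.

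## 3 Threat model

The learner knows the state and action sets. It interacts with an unknown $P$ for $n$ episodes and outputs a policy. This policy then runs for one test episode in $P$ without interference.

At each training step, the learner chooses $z=(s,a)$ and an honest outcome is drawn from $P_z$. The adversary may substitute another outcome, from which the episode continues. It knows $P$, the algorithm, and all randomness drawn so far, and it may substitute at most $b$ times. The learner is not told when this happens. Action replacement is the special case in which the substitute is drawn from $P_{s,\tilde a}$.

**Definition 1 (Shift).** For a set $E$ of test trajectories, let $p_0(E)$ and $p_{\rm adv}(E)$ be its probabilities without and with the attack, over all randomness in training and testing. The *additive shift* and the *root shift* are
$$\max_E|p_{\rm adv}(E)-p_0(E)|\qquad\text{and}\qquad\max_E\Big|\sqrt{p_{\rm adv}(E)}-\sqrt{p_0(E)}\Big|.$$

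## 4 Defenses against targeted poisoning

Throughout, $\varepsilon,\gamma\in(0,1/2]$ and $L=\ln(4SAH^2/(\varepsilon\gamma))$. The letters $c$ and $C$ denote positive absolute constants that may change between statements, and tildes hide powers of $L$.

### 4.1 Theoretical defenses

**Theorem 1.** *There is a learner with the following features in every environment and against every adversary, provided that*
$$\frac bn\le\frac{c\,\varepsilon}{L^2}\min\Big\{\frac1{SAH^2},\frac\gamma{\sqrt{SAH^3}}\Big\},\qquad n\ge\frac{CL^4}{\varepsilon^2}\Big(S^4A^3H^6+\frac{S^3A^2H^5}{\gamma^2}\Big).$$

- ***Reward.*** *Its output has expected return at least $J_P^*-\varepsilon$, with or without the attack.*
- ***Robustness.*** *The root shift is at most $\gamma$.*
- ***Complexity.*** *It runs in time polynomial in $n,S,A,H$.*

**Theorem 2.** *There is a learner with the same reward and complexity guarantees and with additive shift at most $\gamma$, provided that $n$ exceeds a fixed polynomial in $S,A,H,1/\varepsilon,1/\gamma$ and*
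$$\frac bn\le\frac{c}{L^2}\min\Big\{\frac{\varepsilon^2}{S^2A^2H^6},\ \frac{\varepsilon\gamma}{H^4}\Big\}.$$

### 4.2 Matching attacks

**Theorem 3.** *Let $A\ge3$, $S\ge32$, $H\ge4\log_2S$ and $\varepsilon\le10^{-3}$. Consider any learner whose expected suboptimality, without attack, is at most $\varepsilon$ in every environment. In each case below, there are an environment, an event and an adversary with the stated effect. The adversary replaces one fixed action at one fixed state with a fixed probability, until its budget $b$ is spent.*

1. *If $b\ge C\varepsilon n/(SAH)$, the event's probability rises from at most $0.1$ to at least $0.8$. The expected suboptimality rises to at least $8\varepsilon$.*
2. *If $b\ge12\ln(8n)$ and $1\le m<S$ is an integer, the event has probability at most $1/m$ under every policy. The attack raises its probability by at least $c\min\{1/m,\ Hb/(\varepsilon n)\}$.*

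Under these conditions, and for $b\ge12\ln(8n)$, the theorem has three consequences.

- **Root shift.** With $m=S-1$, part 2 gives root shift $\Omega(\min\{1/\sqrt S,\sqrt SHb/(\varepsilon n)\})$. Together with part 1, root shift at most $\gamma$ forces
$$\frac bn=O\Big(\varepsilon\min\Big\{\frac1{SAH},\frac{\gamma}{H\sqrt S}\Big\}\Big).$$
So the budget in Theorem 1 is optimal up to a factor $\tilde O(H+\sqrt{AH})$.
- **Additive shift.** With $m=1$, additive shift at most $\gamma<c$ forces $b/n=O(\varepsilon\gamma/H)$.
- **Stable policies.** With $m=S-1$, the law of the output policy moves in total variation by at least $m$ times the change in the event's probability. Keeping this movement below $\gamma<c$ forces $b/n=O(\varepsilon\gamma/(SH))$.

### 4.3 The learners

Fix an accuracy $\alpha\in[\varepsilon/(2H),\varepsilon]$ and set
$$\kappa=\frac{\alpha}{32NL},\qquad \lambda=\frac\alpha{4HL},\qquad C_i=\frac{2(H-i+1)}H,$$
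$$g(x)=x-\kappa\ln(1+x/\kappa),\qquad \varphi(x)=\frac{dg}{dx}=\frac x{x+\kappa}.$$

**Definition 2 (Equilibrium).** An equilibrium of a model $P$ consists of flows $x,y$, values $V,Y,G$ and a Markov policy $\pi$ such that, for every pair $z=(s,a)$ in layer $i$,
$$x_{s_1}=1,\qquad x_z=x_s\,\pi(a|s),\qquad y_z=g(x_z),\qquad x_{s^+}=\sum_{z'} y_{z'}P_{z'}(s^+),\tag{1}$$
$$Y_z=C_i-P_z[V],\qquad G_z=C_i-\varphi(x_z)Y_z,\tag{2}$$
$$V_s=\lambda\ln\Big(\frac1A\sum_{a'}e^{G_{s,a'}/\lambda}\Big),\qquad \pi(a|s)=\frac1Ae^{(G_z-V_s)/\lambda}.\tag{3}$$

The *canonical policy* $\sigma[P]$ starts in an *active* mode. While active, it plays $a\sim\pi(\cdot|s)$ and then stays active with probability $p_z=y_z/x_z$, taken to be $0$ if $x_z=0$. Once inactive, it plays uniformly for the rest of the episode.

In the model $P$, the flow $x_z$ is the probability of playing $z$ while active. Flow that turns inactive in layer $i$ is credited with the fictitious reward $C_i$. This draws the policy toward rarely played pairs. It also limits the influence of their unreliable estimates, since little flow passes through them.

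Both learners use the following procedure. Its input is a rule $P'\mapsto\tau[P']$ that assigns a policy to each model, and a failure probability $\delta$.

**Algorithm 1 (Finding a self-consistent model).**

1. For $t=1,\dots,\lfloor n/2\rfloor$, let $P^t$ be the empirical model of all earlier steps, arbitrary at unvisited pairs. Play $\tau[P^t]$ for one episode.
2. Draw $k=\lceil\log_2(4/\delta)\rceil$ candidates independently and uniformly from the models $P^t$.
3. For each candidate $P'$, play $\tau[P']$ for $m=\lfloor n/(2k)\rfloor$ episodes, and let $\hat P$ be the empirical model of this batch. The candidate's score is the average, over these episodes, of $\min\{1,\sum_{z\text{ played}}\mathrm{TV}(\hat P_z,P'_z)\}$.
4. Return a candidate with the smallest score.

The learner of Theorem 1 sets $\alpha=\varepsilon$, runs Algorithm 1 with $\tau=\sigma$, and outputs $\sigma[P']$ for the returned model $P'$. The learner of Theorem 2 is described in Appendix E.

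## 5 Conclusion and future directions

In tabular environments with a clean test episode, one efficient learner protects every event against a linear number of corruptions. For the root shift, the tolerable fraction is now determined in $S$, $\varepsilon$ and $\gamma$, up to logarithms and powers of $A$ and $H$.

Several questions remain. We have not determined those powers, nor optimized the number of episodes. We do not know whether the first term of Theorem 2 can be made inversely linear in $S$. Environments that require function approximation are not covered.

## References

- Aguilar Escamilla, J. E., et al. (2026). When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.
- Brafman, R. and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- Chen, Y., Du, S., and Jamieson, K. (2021). Improved corruption robust algorithms for episodic reinforcement learning. *ICML*.
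- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- Eaton, E., Hussing, M., Kearns, M., and Sorrell, J. (2023). Replicable reinforcement learning. *NeurIPS*.
- Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. (2020). Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*.
- Etesami, O., Mahloujifar, S., and Mahmoody, M. (2020). Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*.
- Gao, J., Karbasi, A., and Mahmoody, M. (2021). Learning and certification under instance-targeted poisoning. *UAI*.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I., and Moran, S. (2022). On optimal learning under targeted data poisoning. *NeurIPS*.
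- Karbasi, A., Velegkas, G., Yang, L., and Zhou, F. (2023). Replicability in reinforcement learning. *NeurIPS*.
- Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.
- Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Japanese Journal of Mathematics*.
- Lee, C.-W., Luo, H., Wei, C.-Y., and Zhang, M. (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
- Liu, G. and Lai, L. (2020). Action-manipulation attacks against stochastic bandits: Attacks and defense. arXiv:2002.08000.
- Liu, G. and Lai, L. (2021). Provably efficient black-box action poisoning attacks against reinforcement learning. *NeurIPS*.
- Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. *COLT*.
- Ma, Y., Zhu, X., and Hsu, J. (2019). Data poisoning against differentially-private learners: Attacks and defenses. *IJCAI*.
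- Rangi, A., Xu, H., Tran-Thanh, L., and Franceschetti, M. (2022). Understanding the limits of poisoning attacks in episodic reinforcement learning. *IJCAI*.
- Shahbazi Gholiabad, O. and Mahmoody, M. (2025). Targeted poisoning of reinforcement learning agents. *EWRL*.
- Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Wei, C.-Y., Dann, C., and Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
- Wu, F., et al. (2022). COPA: Certifying robust policies for offline reinforcement learning against poisoning attacks. *ICLR*.
- Ziebart, B. (2010). *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.

## A Borrowed technical tools

We use the following standard facts.

- The Hellinger distance is a metric and satisfies $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le\mathrm{hel}(\mu,\nu)$. Its square is convex and is at most $\min\{2,\mathrm{KL}(\mu\|\nu)\}$.
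- A sum of $m$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by $u$ with probability at most $e^{-2u^2/m}$. The same holds for the lower tail (Azuma–Hoeffding).
- The suboptimality of a policy is the expected sum of the gaps $V^*(s)-Q^*(s,a)$ along its trajectory, where $V^*,Q^*$ are the optimal value functions.
- An efficiently evaluable concave function on a unit cube, with polynomially bounded range, can be maximized to inverse-polynomial accuracy in polynomial time by the ellipsoid method (see Grötschel et al., 1988).

## B Properties of equilibria

A policy $\pi$ determines $x$ through (1), and $x$ determines a new policy through (2) and (3). This map is continuous, so an equilibrium exists by Brouwer's theorem.

The value $G_z$ is a convex combination of $C_i$ and $P_z[V]$. Backward induction therefore gives
$$0\le V_s\le C_i\le2,\qquad 1/H\le Y_z\le2.\tag{4}$$
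Our parameters satisfy $\ln(1+1/\kappa)\le4L$ and $H\lambda\ln A\le\alpha/4$.

Let $B(u,v)=g(u)-g(v)-\varphi(v)(u-v)$, which is nonnegative because $g$ is convex. For vectors $\tilde x,\tilde y$ with entries in $[0,1]$ indexed by pairs, let $\tilde x_s=\sum_a\tilde x_{s,a}$ and define
$$F_P(\tilde x,\tilde y)=\sum_z\Big[(\tilde x_z-\tilde y_z)C_i+\tilde y_z\bar r_z-\lambda\tilde x_z\ln\frac{A\tilde x_z}{\tilde x_s}\Big],$$
$$R_s=\tilde x_s-\mathbb 1_{s=s_1}-\sum_z\tilde y_zP_z(s).$$
Write $\Phi=F_P(x,y)$ for the value at equilibrium.

**Lemma 4.** *We have $V_{s_1}\le\Phi\le\sum_zy_z\bar r_z+\alpha/4$, and*
$$F_P(\tilde x,\tilde y)\le\Phi+\sum_sV_sR_s+\sum_zY_z\big(g(\tilde x_z)-\tilde y_z-B(\tilde x_z,x_z)\big).\tag{5}$$

*Proof.* Substitute $\bar r_z=C_i-Y_z-\sum_sP_z(s)V_s$ and $\lambda\ln(A\pi(a|s))=G_z-V_s$ into $F_P$. With $\tilde\pi(a|s)=\tilde x_z/\tilde x_s$, this gives
$$F_P(\tilde x,\tilde y)=V_{s_1}+\sum_sV_sR_s+\sum_zY_z\big(\varphi(x_z)\tilde x_z-\tilde y_z\big)-\lambda\sum_s\tilde x_s\mathrm{KL}(\tilde\pi_s\|\pi_s).$$
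At equilibrium this reads $\Phi=V_{s_1}+\sum_zY_zB(0,x_z)\ge V_{s_1}$. Subtracting the two identities and dropping the KL term proves (5).

In the definition of $\Phi$, the logarithmic terms have a nonpositive sum. The first terms sum to at most $2N\kappa\ln(1+1/\kappa)\le\alpha/4$. ∎

**Computation.** Consider the concave function
$$F_P(\tilde x,\tilde y)-2\sum_s|R_s|-2\sum_z\big(g(\tilde x_z)-\tilde y_z\big)_+.$$
It equals $\Phi$ at equilibrium. By (4) and (5), it is everywhere at most $\Phi-\frac{\kappa}{8H}\|\tilde x-x\|_2^2$. Hence the equilibrium is unique, and $x$ and $\Phi$ can be approximated to inverse-polynomial accuracy in polynomial time.

The probabilities $\pi(a|s)$ and $p_z$ are Lipschitz functions of $x$ with polynomial constants. Numerical error can therefore be made to change the law of the whole run by an arbitrarily small inverse polynomial. We analyze exact equilibria.

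We now prove the main lemma. Primes denote the equilibrium of a second model $P'$.

**Lemma 5 (Stability).** *Let $\xi_z=\mathrm{TV}(P_z,P'_z)$ and $\eta=\sum_zx'_z\xi_z$. If $\eta\le\kappa/(24H)$, then:*

1. *$V'_{s_1}\ge J_P^*-\alpha/4$ and $J_P(\sigma[P'])\ge J_P^*-\alpha/2-\eta$;*
2. *$\mathrm{hel}(\sigma[P],\sigma[P'])\le500\,LH\sqrt N\,\eta/\alpha$;*
3. *$|\Phi-\Phi'|\le4\eta$.*

*Proof.* Write $\Delta f=f'-f$, $\varphi_z=\varphi(x_z)$ and $\varphi'_z=\varphi(x'_z)$. Define
$$D_z(W)=P'_z[W]-P_z[W],\qquad \bar Y_z=C_i-P_z[V']=Y'_z+D_z(V').$$
As in (4), $\bar Y_z\ge1/H$. Also $|D_z(V)|\le2\xi_z$ and $|D_z(V')|\le2\xi_z$.

**Part 1.** Since $\varphi'_z=(1-\varphi'_z)x'_z/\kappa$,
$$G'_z-P_z[V']=(1-\varphi'_z)\bar Y_z+\varphi'_zD_z(V')\ge(1-\varphi'_z)\Big(\frac1H-\frac{2x'_z\xi_z}\kappa\Big)\ge0.$$
Thus $V'_s\ge\max_aP_{s,a}[V']-\lambda\ln A$. Backward induction gives the first claim.

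By Lemma 4, $\sum_zy'_z\bar r'_z\ge J_P^*-\alpha/2$. This sum is the expected return that $\sigma[P']$ collects in $P'$ at the steps after which it stays active. Couple its runs in $P$ and $P'$ maximally at each step. They first disagree at an active step with probability at most $\eta$, which gives the second claim.

**An energy identity.** Let
$$K=\sum_z\Delta x_z\,\Delta\ln\pi(a|s)=\sum_s\big[x_s\mathrm{KL}(\pi_s\|\pi'_s)+x'_s\mathrm{KL}(\pi'_s\|\pi_s)\big].$$
By (3), $\lambda K=\sum_z\Delta x_z\Delta G_z-\sum_s\Delta x_s\Delta V_s$. By (2) and (1),
$$\Delta G_z=\varphi_zY_z-\varphi'_z\bar Y_z+\varphi'_zD_z(V'),$$
$$\sum_s\Delta x_s\Delta V_s=\sum_z\Big[\Delta y_z(Y_z-\bar Y_z)+y'_z\big(D_z(V')-D_z(V)\big)\Big].$$
Collecting the coefficients of $Y_z$ and $\bar Y_z$, we obtain
$$\lambda K+\sum_z\big[Y_zB(x'_z,x_z)+\bar Y_zB(x_z,x'_z)\big]=\sum_z\Big[\varphi'_z\Delta x_zD_z(V')-y'_z\big(D_z(V')-D_z(V)\big)\Big].\tag{6}$$

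**Bounding the energy.** Put
$$\rho_z=\frac{x_z+\kappa}{x'_z+\kappa},\qquad w_z=\big|\rho_z^{1/2}-\rho_z^{-1/2}\big|,\qquad w=\max_zw_z.$$
Direct calculation gives
$$B(x'_z,x_z)+B(x_z,x'_z)=\kappa w_z^2,\qquad |\rho_z^{\pm1}-1|\le w_z+w_z^2,$$
$$\varphi'_z|\Delta x_z|=x'_z|\rho_z-1|,\qquad |\varphi_z-\varphi'_z|=(1-\varphi'_z)|\rho_z^{-1}-1|.$$

Let $v_i=\max_{s\in\mathcal S_i}|\Delta V_s|$. From $\Delta G_z=(\varphi_z-\varphi'_z)Y_z+\varphi'_z(Y_z-Y'_z)$ we get
$$|\Delta G_z|\le(1-\varphi'_z)\cdot2(w+w^2)+\varphi'_zv_{i+1}+2x'_z\xi_z/\kappa.$$
By (3), $v_i$ is at most the largest $|\Delta G_z|$ in layer $i$. The first two terms above form a convex combination, so backward induction gives $v_i\le v:=2(w+w^2)+2\eta/\kappa$ for every $i$.

Since $|D_z(V')-D_z(V)|\le2\xi_zv$, the right side of (6) is at most $2\eta(w+w^2)+2\eta v$. Hence
$$\lambda K+\frac\kappa H\sum_zw_z^2\le6\eta(w+w^2)+\frac{4\eta^2}\kappa.$$
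The hypothesis gives $6\eta w^2\le\frac\kappa{4H}w^2$, and AM–GM gives $6\eta w\le\frac\kappa{4H}w^2+36H\eta^2/\kappa$. Therefore
$$\lambda K+\frac\kappa{2H}\sum_zw_z^2\le\frac{40H\eta^2}\kappa.\tag{7}$$
In particular, $w\le0.4$ and $|\rho_z-1|\le1$.

**Part 2.** Let $\underline p_z$ and $\overline p_z$ be the smaller and larger of $p_z,p'_z$. Let $\sigma^\circ$ use the action rule $\pi$ and the staying probabilities $\underline p_z$. In $P$, its active flows are at most $x$. The chain rule, applied to the trajectory together with the mode, gives
$$\mathrm{KL}(\sigma^\circ\|\sigma[P])+\mathrm{KL}(\sigma^\circ\|\sigma[P'])\le K+\sum_zx_z\frac{(\overline p_z-\underline p_z)^2}{\overline p_z(1-\overline p_z)}.$$
Terms with $\overline p_z=0$ are zero.

Let $t=\max\{x_z,x'_z\}/\kappa$. The staying probability is increasing in the flow, so $1-\overline p_z=\ln(1+t)/t$. The function $(1+u)\ln(1+u)/u$ is increasing, which implies
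$$\overline p_z-\underline p_z\le\big(\max\{\rho_z,\rho_z^{-1}\}-1\big)(1-\overline p_z)\le2w_z(1-\overline p_z).$$
Moreover, $g(x)\ge x^2/(2(x+\kappa))$ gives $\overline p_z\ge t/(2(1+t))$. So the term of $z$ is at most
$$8\kappa w_z^2\,\frac{(1+t)\ln(1+t)}t\le40L\kappa w_z^2.$$
By (7), the two divergences sum to at most $3360\,LH^2\eta^2/(\kappa\alpha)$. Substituting $\kappa$ and applying the triangle inequality for $\mathrm{hel}$ proves part 2.

**Part 3.** Applying (5) for $P$ at $(x',y')$ gives $\Phi'-\Phi\le\sum_zy'_zD_z(V)\le2\eta$. Applying it for $P'$ at $(x,y)$ gives
$$\Phi-\Phi'\le-\sum_z\big[y_zD_z(V')+Y'_zB(x_z,x'_z)\big].$$
Substitute $y_z=y'_z-\varphi'_z\Delta x_z+B(x_z,x'_z)$. The coefficient of $B(x_z,x'_z)$ becomes $-\bar Y_z<0$, so these terms can be dropped. Since $|y'_z-\varphi'_z\Delta x_z|\le2x'_z$, what remains is at most $4\eta$. ∎

Taking $P'=P$ in part 1 and using Lemma 4, we also obtain
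$$|\Phi-J_P^*|\le\alpha/4.\tag{8}$$

## C Analysis of Algorithm 1

For a model $P'$ and an episode, let $U$ be the sum of $\xi_z=\mathrm{TV}(P_z,P'_z)$ over the pairs played. Define $e(P')=\mathbb E\min\{1,U\}$, where the episode is an unattacked run of $\tau[P']$ in $P$.

**Lemma 6.** *Let $\beta,\delta\in(0,1/2)$ and $\ell=\ln(N/(\beta\delta))$. Suppose that $b\le c\beta n/\ell$ and $n\ge CS^2AH^2\ell^2/\beta^2$. For every rule $\tau$, Algorithm 1 returns a model with $e(P')\le\beta$, with probability at least $1-\delta$.*

*Proof.* **Estimation error.** Read the honest outcomes of each pair from an i.i.d. tape, with separate tapes for step 1 and for each batch. Let $\Gamma=S+\ln(4(k+1)Nn/\delta)$. Apply Hoeffding's inequality and a union bound over the at most $4^S$ sets of outcomes. With probability at least $1-\delta/4$, every tape prefix of length $j\le n$ has empirical law within $\sqrt{\Gamma/j}$ of $P_z$.

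If $b_z$ outcomes of $z$ are substituted, the estimate after $j\ge1$ visits then has error at most
$$\min\{1,b_z/j\}+\sqrt{\Gamma/j}.\tag{9}$$

**Shadow episodes.** For each training episode, define a shadow episode that agrees with it until the first substitution. The shadow keeps the honest outcome there and continues honestly with fresh randomness. Given the past, it is an unattacked run of the current policy. At most $b$ episodes differ from their shadows.

**Step 1.** Let $U_t$ be the realized value of $U$ in episode $t$, for the model $P^t$. Each pair is played at most once per episode. Summing (9) over all visits and using concavity,
$$\sum_tU_t\le N+b\ln\frac{3Nn}b+2\sqrt{\Gamma NHn}.$$
Now apply Azuma–Hoeffding to the shadow episodes. Except with probability $\delta/4$,
$$\sum_te(P^t)\le\sum_tU_t+b+\sqrt{n\ln(4/\delta)}.$$
For small $c$ and large $C$, the hypotheses make the average of $e(P^t)$ at most $\beta/8$. At least half of the models then have $e(P^t)\le\beta/4$. Step 2 draws one of them except with probability $\delta/4$.

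**Step 3.** Let $n_z$ count the visits to $z$ in a candidate's batch. Its score differs from the batch average of $\min\{1,U\}$ by at most
$$\frac1m\sum_zn_z\mathrm{TV}(\hat P_z,P_z)\le\frac{b+\sqrt{\Gamma NHm}}m.$$
Using shadow episodes again, that average is within $b/m+\sqrt{\ln(8k/\delta)/m}$ of $e(P')$. This holds for all candidates except with probability $\delta/4$.

Since $k=O(\ell)$, the hypotheses make the total error of each score at most $\beta/4$. The selected model therefore has $e(P')\le3\beta/4$. ∎

The next lemma passes from error along runs in $P$ to error along runs in $P'$.

**Lemma 7.** *Let $e=e(P')$. A run of $\tau[P']$ in $P'$ has $\mathbb EU\le5He$. If $\tau=\sigma$ and $6e\le\kappa$, then $\sum_zx'_z\xi_z\le10e$.*

*Proof.* Couple the runs in $P$ and $P'$ maximally at each step. Call a step *matched* if all earlier outcomes agree and the earlier values of $\xi$ sum to less than $1$.

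The sum of $\xi$ over matched steps is at most $\min\{2,U\}$, with $U$ taken from the run in $P$. Its mean is thus at most $2e$. An unmatched step requires either a disagreement at a matched step or $U\ge1$. So an unmatched step occurs with probability at most $3e$, and the first claim follows.

Let $m_z$ be the probability of an active matched visit to $z$. Then $\sum_zm_z\xi_z\le2e$ and $x'_z-m_z\le3e$.

- If $x'_z\ge6e$, then $x'_z\le2m_z$.
- If $x'_z<6e\le\kappa$, the policy turns inactive after an active visit to $z$ with probability at least $1/2$. It turns inactive at most once, so the sum of $x'_z-m_z$ over all such pairs is at most $6e$.

Hence $\sum_zx'_z\xi_z\le4e+6e$. ∎

## D Proof of Theorem 1

Take $\alpha=\varepsilon$, $\delta=\varepsilon\gamma^2/32$ and
$$\beta=\frac{c_0\,\varepsilon}L\min\Big\{\frac1{NH},\frac\gamma{H\sqrt N}\Big\},$$
where $c_0$ is a small absolute constant. Then $\ell=O(L)$, and the hypotheses of the theorem imply those of Lemma 6.

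By Lemmas 6 and 7, with probability at least $1-\delta$ the returned model has $\eta\le10\beta\le\kappa/(24H)$. On this event, Lemma 5 gives
$$J_P(\sigma[P'])\ge J_P^*-\varepsilon/2-\eta,\qquad \mathrm{hel}(\sigma[P],\sigma[P'])\le\gamma/4.$$
The expected suboptimality is therefore at most $\varepsilon/2+10\beta+\delta\le\varepsilon$.

By convexity, the law of the test trajectory has squared Hellinger distance at most $\gamma^2/16+2\delta\le\gamma^2/8$ from that of $\sigma[P]$. This holds both with and without the attack, and $\sigma[P]$ is the same in the two cases. The triangle inequality bounds the root shift by $\gamma$.

The running time follows from Appendix B. The slack in the bounds above absorbs the numerical error. ∎

## E Proof of Theorem 2

Part 3 of Lemma 5 bounds the change in the equilibrium *value* with no factor of $S$. We therefore build a policy from such values.

**The policy.** Set
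$$\alpha=\frac\varepsilon{2H},\qquad\mu=\frac\varepsilon{8HL},\qquad\nu=\frac\varepsilon{8SH}.$$
For each pair $z$, consider the environment that starts by playing $z$. Its first state has a single action, so $A$ is replaced by $1$ at that state. Appendix B applies unchanged. Let $\Phi(z)$ be its equilibrium value. By (8), $|\Phi(z)-Q^*(z)|\le\alpha/4$.

Define $\psi(a|s)\propto e^{\Phi(s,a)/\mu}$, and define flows by
$$X_{s_1}=1,\qquad Z_s=(X_s-\nu)_+,\qquad X_{s^+}=\sum_{s,a}Z_s\psi(a|s)P_{s,a}(s^+).$$
The policy $\omega[P]$ starts active. On arriving at $s$, it stays active with probability $q_s=Z_s/X_s$, taken to be $0$ if $X_s=0$. It then plays $\psi(\cdot|s)$ if active and uniformly otherwise.

In $P$, it turns inactive with probability at most $SH\nu$. Each active step has expected gap at most $\mu\ln A+\alpha/2$. Thus $\omega[P]$ is $\varepsilon/2$-optimal.

**The learner.** The policy $\tau[P']$ picks a uniformly random layer and follows $\omega[P']$ up to it. If it arrives there active at $s$, it draws $a$ with probability $\frac12(\psi'(a|s)+1/A)$. It then follows the canonical policy of the model $P'$ started at $(s,a)$.

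The learner runs Algorithm 1 with this rule, with $\delta=\varepsilon\gamma^2/32$ and
$$\beta=\frac{c_0}L\min\Big\{\frac{\varepsilon^2}{S^2A^2H^6},\frac{\varepsilon\gamma}{H^4}\Big\}.$$
It outputs $\omega[P']$. By Lemma 6, $e(P')\le\beta$ with probability at least $1-\delta$. Assume that this holds.

**Stability of the action rule.** Let $\eta(z)\ge\xi_z$ be the quantity $\eta$ of Lemma 5 for the environments started at $z$. Lemma 7 gives
$$\sum_{s,a}X'_s\big(\psi'(a|s)+1/A\big)\eta(s,a)\le\theta:=10H^2\beta.$$
If $Z'_s>0$, then $X'_s>\nu$, so $\eta(s,a)\le A\theta/\nu\le\kappa/(24H)$ for every $a$. At such a state, Lemma 5 yields $|\Delta\Phi(s,a)|\le4\eta(s,a)\le\mu/2$. It follows that
$$\|\psi_s-\psi'_s\|_1\le2\sum_a\psi'(a|s)\big|e^{-\Delta\Phi(s,a)/\mu}-1\big|\le\frac{12}\mu\sum_a\psi'(a|s)\eta(s,a).$$
Summing over states, $\sum_sZ'_s\|\psi_s-\psi'_s\|_1\le12\theta/\mu$.

**Stability of the flows.** Let $d_i=\sum_{s\in\mathcal S_i}|\Delta X_s|$. Since $|\Delta Z_s|\le|\Delta X_s|$,
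$$d_{i+1}\le d_i+\sum_{s\in\mathcal S_i}Z'_s\Big(\|\psi_s-\psi'_s\|_1+2\sum_a\psi'(a|s)\xi_{s,a}\Big).$$
Thus $d_i\le14\theta/\mu$ for every $i$.

**Conclusion.** Couple $\omega[P]$ and $\omega[P']$ in $P$ until they first differ. This gives
$$\mathrm{TV}(\omega[P],\omega[P'])\le\sum_sX_s\big(|q_s-q'_s|+q'_s\mathrm{TV}(\psi_s,\psi'_s)\big).$$
We have $X_s|q_s-q'_s|\le2|\Delta X_s|$ and $X_sq'_s\le Z'_s+|\Delta X_s|$. The distance is therefore at most
$$3\sum_id_i+\frac{6\theta}\mu=O\Big(\frac{H^4L\beta}\varepsilon\Big)\le\frac{\min\{\varepsilon,\gamma\}}4.$$
Adding the failure probability $\delta$ proves the reward guarantee. Comparing both the clean and the attacked run with $\omega[P]$ proves the bound on the shift. Each episode requires at most $N$ equilibrium computations. ∎

## F Proof of Theorem 3

**Part 1.** The agent starts in a waiting state. In any of the first $\lfloor H/4\rfloor$ layers, it may move to the root of a binary tree of depth $\lfloor\log_2S\rfloor-2$, through which its actions steer it deterministically.

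At a leaf, action $A$ leads to an absorbing dead state. Every other action leads with equal probability to the dead state or to an absorbing winning state. The winning state pays $1$ in each layer after $H/2$, and there are no other rewards. All leaves are reached by layer $H/2$, and each layer has at most $S$ states. Call this environment $P^0$.

There are $M=\Omega(SAH)$ leaf pairs with an action other than $A$, and $M\ge40$. An episode plays at most one of them. So in $P^0$ some such pair $z$ is played at most $3n/M$ times in expectation during training, and with probability at most $3/M$ in the test.

Let $P^z$ raise the winning probability of $z$ to $1/2+u$, where $u=20\varepsilon$. In $P^z$, a policy that avoids $z$ with probability $f$ is at least $fu/2$ suboptimal. Without attack, the learner therefore avoids $z$ with probability at most $0.1$.

The adversary replaces the action of $z$ by $A$ with probability $u/(1/2+u)\le2u$. With an unlimited budget, the learner would see exactly $P^0$, and the expected number of replacements would be at most $6un/M$. If $b\ge60un/M$, the budget is exceeded with probability at most $0.1$.

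For a fixed policy, the probability of playing $z$ is the same in $P^0$ and $P^z$. The attacked learner thus avoids $z$ with probability at least $0.9-3/M\ge0.8$. Its expected suboptimality is at least $0.4u=8\varepsilon$.

**Part 2.** Each layer after the first has $m$ live states and one absorbing dead state. The start state and the live states pay $1$, and the dead state pays $0$. Every transition that does not kill the agent leads to a uniformly random live state.

Killing is possible only in the $T=\lfloor H/2\rfloor-1$ *decision layers* $2,\dots,\lfloor H/2\rfloor$. Let $u=100\varepsilon/T$. At a live state $s$ of these layers:

- action $1$ kills with probability $\theta_s\in[0,u]$;
- action $2$ kills with probability $u/2$;
- every other action kills with certainty.

Let $E_s$ be the event that the test episode plays action $2$ at $s$. Every policy gives it probability at most $1/m$. Let $f_s(\theta)$ be its probability without attack.

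Suppose that every $\theta_s$ lies in $\{0,u\}$. Surviving a decision step is worth at least $\frac12(1-Tu)\ge0.45$ under optimal play. So every suboptimal action at a decision state has gap at least $u/5$, and every action other than $1$ and $2$ has gap at least $0.4$.

It follows that the expected number of suboptimal decisions is at most $5\varepsilon/u=T/20$. The agent dies with probability at most $Tu+2.5\varepsilon\le0.2$, so it reaches each decision state with probability at least $0.8/m$. Averaging over uniform $\theta\in\{0,u\}^{Tm}$ and over the $Tm$ decision states,
$$\mathbb E[f_s\mid\theta_s=u]-\mathbb E[f_s\mid\theta_s=0]\ge\frac{0.8}m-\frac{2}{20m}=\frac{0.7}m.$$
Fix $s$ and the other coordinates of $\theta$ so that this difference is attained.

Divide $[0,u]$ into equal steps of length $\zeta=u/\lceil4nu/(bm)\rceil$. On some step from $\theta_s$ to $\theta_s+\zeta$, the function $f_s$ rises by at least $0.7\zeta/(um)$. Take the lower endpoint as the true environment.

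The adversary replaces action $1$ at $s$ by action $3$ with probability $\zeta/(1-\theta_s)\le2\zeta$. With an unlimited budget, the learner would see exactly the environment at the upper endpoint. The probability of $E_s$ under a fixed policy does not depend on $\theta_s$, so the attack would achieve the full rise.

Each episode contains a replacement with conditional probability at most $2\zeta/m\le b/(2n)$. By the Chernoff bound, the budget is exceeded with probability at most $e^{-b/6}\le(8n)^{-2}$. This reduces the rise by at most $(8n)^{-2}/m$. Finally,
$$\frac\zeta u\ge\frac12\min\Big\{1,\frac{bm}{4nu}\Big\}\ge\frac1{8n}.$$
The attack therefore raises the probability of $E_s$ by at least
$$\frac{\zeta}{2um}=\Omega\Big(\min\Big\{\frac1m,\frac{Hb}{\varepsilon n}\Big\}\Big).\qquad\blacksquare$$
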